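# Covering Hypertrees and Lower-bounds on Relaxation Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum of a pairwise energy is often bounded from below by splitting the energy into tractable subproblems. Yarkony, Fowlkes and Ihler showed that when the subproblems are trees, one covering tree of linear size does the work of all of them. We determine how far this economy extends to richer subproblems. We consider linear programs whose constraints are fixed in advance for the 4-connected grid with $n$ pixels and a fixed number $k\ge4$ of labels. First, for every fixed $w\ge2$, the smallest such program that is as tight as all decompositions into subgraphs of treewidth $w$ has $\Theta(n^{w+1})$ inequalities. Keeping a table for every set of $w+1$ pixels, however far apart, is therefore optimal up to a constant factor. On our hard instances this size is needed even to recover a fixed fraction of the gain over the covering tree. Second, matching all decompositions into cycles takes $\Theta(n^{3/2})$ inequalities. On grids of fixed dimension $D\ge3$ it takes $\Theta(n^{2-1/D})$, already with two labels. No complexity assumption is used.

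## 1. Introduction

Many labeling and correspondence problems in vision ask for the minimum of a pairwise energy on a sparse graph. Tree-reweighted belief propagation (TRW) bounds this minimum by sharing the energy among trees and minimizing each share separately [14]. A graph can have exponentially many spanning trees, but the best bound has a small description. Yarkony, Fowlkes and Ihler [17] obtain it from a single *covering tree*, which duplicates nodes and uses every edge once.

When trees leave a gap, the usual next step is to allow cycles, or hypertrees of treewidth $w$ [14]. Each subproblem can still be solved in linear time, so one might hope for a small covering hypertree that replaces them all. There is some encouragement for this. For binary planar models, one planar covering graph, solved by matching, is as tight as all cycles together [18]. The general construction, however, is the Sherali–Adams relaxation [15], which has a table for every set of $w+1$ nodes and makes no use of sparsity.

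In this paper we show that, on the image grid with at least four labels, that construction cannot be improved by more than a constant factor once $w\ge2$. The result covers every linear program whose constraints are chosen before the costs are seen. This includes every fixed covering graph solved by dynamic programming, with any duplication of nodes or edges. For fixed $k\ge4$ and $w$, the sizes are as follows.

| Subproblems to be matched | Smallest relaxation on the $n$-pixel grid |
|---|---|
| trees | $O(n)$ [14, 17] |
| cycles | $\Theta(n^{3/2})$ (Theorem 5.1) |
| treewidth $w\ge2$ | $\Theta(n^{w+1})$ (Theorem 4.4) |

Lower-bounds on the size of linear programs go back to Yannakakis [16]. Chan et al. [3] showed that programs of size $n^{d/2}$ approximate constraint satisfaction problems no better than $d$ rounds of Sherali–Adams, and [9, 7] strengthened this connection. Those results allow constraints on arbitrary tuples of variables, and they lose in the exponent. For grids, Aboulker et al. [1] proved that a program that is exact on *all* energies has size $2^{\Omega(\sqrt n)}$. Their proof sends one bit along each row and column. We know of no earlier tight bound for hypertrees on a sparse graph, and no superlinear bound for cycles or for treewidth two on a grid.

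Our proof has two parts. The first is a form of the planting argument of [3] that loses only a constant factor. The second places a parity contradiction of Tseitin [13] in the grid. Such contradictions have been used before against local consistency methods [2] and against linear programs [6]. We borrow the rows and columns of [1], but a row can be placed in only $\sqrt n$ ways, which suggests half the exponent we want. The main new step is a subgraph of treewidth $w$ whose contradiction can be detected only by knowing $2w+2$ coordinates at once.

Section 2 defines the bounds and gives the standard constructions that attain them. Section 3 states the planting lemma. Section 4 proves the result for hypertrees and discusses its scope, and Section 5 treats cycles. Two proofs are given in the supplement that follows the references.

## 2. Decomposition Bounds and Their Size

Let $G$ be the $D$-dimensional nearest-neighbor grid of side $N$, with $n=N^D$ nodes. Unless stated otherwise $D=2$. Each variable $X_i$ takes one of $k$ labels, and

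$$E(X,\theta)=\sum_i\theta_i(X_i)+\sum_{ij\in G}\theta_{ij}(X_i,X_j).$$

Write $E_{MAP}(\theta)$ for the minimum, and $G(\theta)$ for the subgraph of edges with $\theta_{ij}\neq0$. Any class of subgraphs gives a lower-bound

$$\sup_{\sum_t\theta^t=\theta}\ \sum_t\min_XE(X,\theta^t),$$

where each $G(\theta^t)$ must lie in the class. We call this bound $E_w$ for subgraphs of treewidth at most $w$, and $E_{CYC}$ for subgraphs of single cycles. By [14, 17], $E_1$ equals the covering tree bound $E_{CT}$. It also equals the least expected energy over node and edge distributions that agree on their common nodes.

A *relaxation of size $R$* is, as in [3]:

- a polyhedron $P$ defined by $R$ inequalities and any number of equations;
- a point $y(X)\in P$ for every labeling $X$;
- an affine function $c_\theta$ for every $\theta$, with $c_\theta(y(X))=E(X,\theta)$ for all $X$.

Its value is $E_{LP}(\theta)=\inf_{y\in P}c_\theta(y)$. The polyhedron and the points $y(X)$ do not depend on $\theta$. We say that the relaxation *matches* a bound if $E_{LP}$ is at least that bound for every $\theta$.

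A fixed covering graph solved on a junction tree is such a relaxation. By linear programming duality, optimizing its variational parameters is the same as minimizing over consistent junction tree marginals under which the copies agree. The only inequalities say that the marginals are nonnegative, so $R$ is the number of entries in the dynamic programming tables. For a covering tree, $R=O(k^2n)$.

From now on $k$, $w$ and $D$ are fixed and $N$ grows. The first construction below is from [15], and the second applies nested dissection [5].

**Lemma 2.1** *Some relaxation of size $O(n^{w+1})$ matches $E_w$. For $D\ge2$, some relaxation of size $O(n^{2-1/D})$ matches $E_{CYC}$.*

**Proof** Take a family of node sets, called clusters, that includes all nodes and edges. Keep a distribution on the labelings of each cluster, and require agreement on intersections. Suppose $G(\theta^t)$ has a tree decomposition whose bags are clusters. Then the distributions on those bags glue to a distribution on full labelings, so every feasible point gives $\theta^t$ a value of at least $\min_XE(X,\theta^t)$. We may sum this inequality over $t$. It therefore suffices to supply bags for every subgraph in the class.

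For $E_w$, use all sets of at most $w+1$ nodes.

For $E_{CYC}$, cut the grid along its $D$ middle hyperplanes and recurse on the $2^D$ remaining boxes. In each box use the clusters $\{r,i,j\}$, where $r$ lies on a middle hyperplane of the box and $ij$ is an edge of the box. A cycle passes through such a node $r$ of the smallest box containing it, and the fan of clusters at $r$ gives a tree decomposition of the cycle. The number of clusters satisfies $T(s)\le D^2s^{2D-1}+2^DT(s/2)$, so $T(N)=O(N^{2D-1})$. ∎

## 3. Lower-bounds from Templates

Our hard energies are copies of one fixed pattern, stretched in different ways. We first describe this abstractly.

A *template* consists of a set of $L$ *bands*, a finite set $Z$ of bits, a nonempty set $\beta(z)$ of bands for each $z\in Z$, and a nonnegative function $f$ on $\{0,1\}^Z$. A band will be a strip of the grid that can slide to any of $m$ positions. The location of bit $z$ depends on the positions of the bands in $\beta(z)$.

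Let $[m]=\{0,\dots,m-1\}$. A *placement* is a vector $\alpha\in[m]^L$. The set of all possible locations of bits is

$$\Omega=\{(z,a): z\in Z,\ a\in[m]^{\beta(z)}\}.$$

From $x\in\{0,1\}^\Omega$, the placement $\alpha$ reads the string $x^\alpha\in\{0,1\}^Z$ given by $x^\alpha_z=x_{(z,\alpha|\beta(z))}$. A family of energies $\theta^\alpha$ *realizes* the template if there are labelings $X(x)$, independent of $\alpha$, such that

$$E(X(x),\theta^\alpha)=f(x^\alpha)\qquad\text{for all }x\text{ and }\alpha.\tag{1}$$

A set $J$ of bands *sees* the bits $Z_J=\{z:\beta(z)\subseteq J\}$. We call the template *$d$-consistent* if there are distributions $P_J$ on $\{0,1\}^{Z_J}$, one for each $J$ with $|J|<d$, that satisfy two conditions.

1. If $J'\subseteq J$, then $P_{J'}$ is the marginal of $P_J$.
2. The function $f$ is a sum of terms, each of which depends only on some $Z_J$ with $|J|<d$ and vanishes on the support of $P_J$.

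**Lemma 3.1** *Suppose the energies $\theta^\alpha$ realize a $d$-consistent template. For every relaxation of size $R$, every $\eta>0$ and a uniformly random placement $\alpha$,*

$$\mathbb E_\alpha\max\{E_{LP}(\theta^\alpha),0\}\ \le\ 2^{|Z|}(\max f)\left[\eta+(R+1)\left(\frac{2L|Z|}{\eta^2m}\right)^{d}\right].$$

**Proof** See the supplement. As in [3], each inequality is strongly correlated with few locations, and it helps a placement substantially only if those locations involve $d$ of the placement's band positions. We keep the exact exponent by charging each inequality in proportion to its mean slack. ∎

Fix the template and $\delta>0$, and take $\eta$ to be a small enough constant. The lemma then says that an average of at least $\delta$ requires $R=\Omega(m^d)$.

## 4. Hypertree Bounds

Fix $w\ge2$ and $k\ge4$, and put $d=2w+2$. We will realize a $d$-consistent template by energies of treewidth at most $w$, with $m=\Theta(\sqrt n)$.

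### 4.1. Stations and Cables

Hexagonal grids are planar, have maximum degree three and have unbounded treewidth. Take a minimal subgraph of one that has treewidth at least $w$. Deleting an edge lowers treewidth by at most one, so this subgraph has treewidth exactly $w$. By minimality it is connected and its degrees are two or three. Subdivide every edge once and call the result $B$. We call its old vertices *hubs* and its new vertices *relays*. The treewidth of $B$ is still $w$.

Fix a rooted binary tree with $4d$ ordered leaves. Replace each edge $uv$ of $B$ by a *cable*, built as follows. Take two copies of the tree, join one root to $u$ and the other to $v$, and join corresponding leaves by disjoint paths called *strands*. Call the resulting graph $H$. A vertex of $B$ together with its attached trees is a *station*.

The graph $H$ is connected and has degrees two and three. A cable is a two-terminal series-parallel graph, so it has a tree decomposition of width two with a bag containing both terminals. Attaching these decompositions to one for $B$ shows that $H$, and every subdivision of $H$, has treewidth at most $w$.

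We now draw $H$ in a grid divided into $M\times M$ tiles, with $M$ even. The bands are the rows of tiles and the columns of tiles. A *segment* is a maximal straight piece of a strand. It is an *end* segment if it is first or last in its strand, and an *inner* segment otherwise. A horizontal segment belongs to the row of tiles that contains it, and a vertical segment to the column of tiles that contains it.

**Lemma 4.1** *For some $M$ depending only on $w$, a subdivision of $H$ is a subgraph of a tiled square grid in such a way that:*

*(a) each station lies in one tile, its edges run along even rows and even columns, and no two stations share a band;*

*(b) the segments have length at least two and run along pairwise distinct odd rows and odd columns;*

*(c) no two inner segments belong to the same band;*

*(d) for each cable, and each of the four ways to choose horizontal or vertical at its two ends, $d$ strands have end segments with those directions.*

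**Proof** See the supplement. ∎

By (a), each strand has two distinct end segments. Each of them belongs to one of the two bands of its station.

Let this drawing have $L_0\times L_0$ tiles, so that $L=2L_0$, and put $m=\lfloor N/(L_0M)\rfloor$. Given a placement $\alpha$, send row $\ell M+o$, where $0\le o<M$, to row $(\ell m+\alpha_\ell)M+o$. Treat the columns in the same way, using the positions of the vertical bands. These maps are increasing and preserve parity. They translate each station and stretch the segments, and so they produce a subdivision $H^\alpha$ of $H$ inside the $N\times N$ grid.

### 4.2. Parity Energies

Write four of the labels as pairs $(h,v)\in\mathbb F_2^2$. Any further labels are given the same costs as $(0,0)$. Assign each interior pixel of a strand to its segment, giving a bend to the horizontal segment. By (b), every segment receives a pixel.

A pixel $p$ of $H^\alpha$ shows one bit $\pi_{p,e}$, its *port*, to each incident edge $e$ of $H^\alpha$.

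- A pixel of a horizontal segment shows $h$ to both edges. A pixel of a vertical segment shows $v$.
- A station pixel of degree two shows $h$ to both edges if its row is even. Otherwise its column is even, and it shows $v$.
- A pixel of degree three shows $h$, $v$ and $h+v$, in a fixed order. By (a), both of its coordinates are even.

Fix an edge $e_0$ inside a station. We say that an edge $e=pq$ of $H^\alpha$ is *violated* if

$$\pi_{p,e}+\pi_{q,e}+\mathbf 1_{[e=e_0]}=1\pmod 2.\tag{2}$$

Let $E(X,\theta^\alpha)$ be the number of violated edges.

**Lemma 4.2** *Every $\theta^\alpha$ has $E_{CT}=0$ and $E_w=E_{MAP}=1$.*

**Proof** The ports of each pixel sum to zero. The left sides of (2) therefore sum to one over all edges, and some edge is violated. The all-$(0,0)$ labeling violates only $e_0$, so $E_{MAP}=1$. Since $H^\alpha$ has treewidth at most $w$, also $E_w=1$.

For $E_{CT}$, give every pixel the uniform distribution on $\mathbb F_2^2$. Give each edge of $H^\alpha$ the uniform distribution on its eight non-violating label pairs, and every other edge the product distribution. Each port is a nonzero linear form, so these distributions agree on nodes. Their expected energy is zero, and all costs are nonnegative. ∎

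We next identify the template. Let $H^*$ be obtained from $H^\alpha$ by contracting the pixels of each segment to one vertex. This graph does not depend on $\alpha$. Let $Z$ contain one bit for each vertex of degree two and two bits for each vertex of degree three. At every vertex, these bits parameterize the port vectors with even sum. Let $f$ count the violated edges of $H^*$. For a bit of a segment, $\beta(z)$ is the band of that segment. For a bit of a station pixel, $\beta(z)$ is the pair of bands of that station.

Consider the labelings in which $h$ is constant along every odd row and $v$ is constant along every odd column. Such a labeling has the following free bits:

- one for each odd row and each odd column;
- an $h$ for each pixel in an even row;
- a $v$ for each pixel in an even column.

A segment reads the bit of its row or column, and a station pixel reads only its own free bits. By (a) and (b), distinct elements of $\Omega$ correspond to distinct free bits. Define $X(x)$ by setting those bits according to $x$ and all other free bits to zero. No edge inside a segment is then violated, so (1) holds.

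### 4.3. Consistency

We use the theorem of Seymour and Thomas [11]. A graph of treewidth $w$ has a family of connected vertex sets, called a *bramble*, such that any two of the sets intersect or are joined by an edge, and no set of at most $w$ vertices meets them all.

**Lemma 4.3** *The template is $(2w+2)$-consistent.*

**Proof** For an edge $e$ of $H^*$, let $Q_e$ be the uniform distribution on the assignments to $Z$ that violate $e$ and no other edge.

Let $e\ne e'$ be edges of a connected subgraph. Take a shortest path in that subgraph from an end of $e$ to an end of $e'$, and extend it by $e$ and $e'$. At each vertex of the shortest path, flip the two ports on the extended route. This preserves the even sums and changes the status of $e$ and $e'$ only. It is therefore a bijection from the assignments violating only $e$ to those violating only $e'$. Starting from the zero assignment and $e_0$, we see that every $Q_e$ is defined. We also obtain:

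$(*)$ If $e$ and $e'$ lie in a connected subgraph, then $Q_e$ and $Q_{e'}$ have the same marginal on the bits outside that subgraph.

Now let $|J|<d$. Call a vertex or station *seen* if $J$ sees its bits. Stations have disjoint pairs of bands, so at most $w$ stations are seen.

We claim that two unseen stations that are adjacent in $B$ are joined by a strand with no seen segment. Each of the two stations has a band outside $J$. By (d), there are $d$ strands whose end segments belong to those two bands. By (c), each band of $J$ sees an inner segment of at most one of these strands. Since $|J|<d$, one strand is entirely unseen.

Fix a bramble of $B$. Call an edge *safe for $J$* if it lies inside a station of a bramble set that has no seen station. Safe edges exist because at most $w$ stations are seen. The union of two bramble sets is connected in $B$. By the claim, any two safe edges therefore lie in a connected subgraph of unseen vertices of $H^*$.

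Define $P_J$ as the marginal of $Q_e$ on $Z_J$, where $e$ is safe for $J$. By $(*)$, the choice of $e$ does not matter. An edge that is safe for $J$ is safe for every subset of $J$, which gives condition 1.

For condition 2, consider the term of $f$ for an edge $g$. This edge lies in a station, joins a station to an end segment, or joins two segments. In each case some set $J$ of two bands sees both ends of $g$. An edge $e$ that is safe for $J$ has unseen ends, so $e\neq g$. Hence $g$ is never violated under $P_J$. ∎

**Theorem 4.4** *Fix $w\ge2$ and $k\ge4$. For all large $N$, there is a family of energies on the $N\times N$ grid, each with costs in $\{0,1\}$, treewidth at most $w$, $E_{CT}=0$ and $E_{MAP}=1$, that has the following property. For every fixed $\delta>0$, a relaxation for which $\max\{E_{LP},0\}$ averages at least $\delta$ over the family has size $\Omega(n^{w+1})$. In particular, the smallest relaxation that matches $E_w$ has size $\Theta(n^{w+1})$.*

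**Proof** Take the family $\{\theta^\alpha\}$. Lemmas 4.2, 4.3 and 3.1 give the first statement, since $m^{2w+2}=\Theta(n^{w+1})$. A relaxation that matches $E_w$ has value one on the whole family. Lemma 2.1 supplies the upper bound. ∎

### 4.4. Discussion

The proof shows why trees are special. Replacing an edge by a cable forces a relaxation to locate a station in both coordinates, at a price of $n$. When $w\ge2$ this replacement does not increase the treewidth. When $w=1$ it is unavailable. The size accordingly jumps from $n$ at treewidth one to $n^3$ at treewidth two. A relaxation of size $o(n^3)$ improves on the covering tree by only $o(1)$ on almost every member of the treewidth-two family, although the true gap is one.

The theorem concerns constraints chosen from the graph alone. Each $\theta^\alpha$ is easy for a method that inspects the costs first, and we prove nothing about adaptive cluster selection such as [12]. It does not help, however, to demand the bound only for energies with $G(\theta)=G$. Add small positive costs on every edge to $\theta^\alpha$. The perturbed energy minus one then lies in the cone generated by the constant function and the slacks of the relaxation. That cone is closed, so identity (3) of the supplement holds for $\theta^\alpha$ with $\delta_\alpha=1$, and the same size bound follows.

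The gap in the theorem is one unit of energy, so it says nothing about errors proportional to $n$. Its constant depends on $w$ and $\delta$ and is very small.

Some assumption on the labels is necessary. With two labels, the local constraints and the cycle inequalities describe the marginal polytope of every graph of treewidth two [10]. The cycle relaxation of Lemma 2.1 then matches $E_2$ with size $O(n^{3/2})$.

## 5. Cycle Bounds

A much simpler template shows that nested dissection is optimal for cycles.

**Theorem 5.1** *Fix $D=2$ and $k\ge4$, or $D\ge3$ and $k\ge2$. The smallest relaxation that matches $E_{CYC}$ on the $D$-dimensional grid has size $\Theta(n^{2-1/D})$.*

**Proof** The upper bound is Lemma 2.1. For the lower bound, take $2D$ bands and bits $z_1,\dots,z_{2D}$, with indices read cyclically. Put

$$\beta(z_j)=\{j+1,\dots,j+D-1\},\qquad f=\sum_{j<2D}\mathbf 1_{[z_j\ne z_{j+1}]}+\mathbf 1_{[z_{2D}=z_1]}.$$

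We first check that this template is $(2D-1)$-consistent. If $|J|\le2D-2$, the seen bits form paths in the cycle $z_1,\dots,z_{2D}$. There is one path for each maximal interval of $J$ with at least $D-1$ bands. Let $P_J$ be uniform on the assignments for which all terms of $f$ along these paths vanish. Each path then carries one independent uniform bit.

Suppose $J'\subseteq J$ sees two bits of one such path. Their band sets are intervals of length $D-1$ inside an interval of length at most $2D-2$, so they overlap or abut. Hence $J'$ also sees every bit between them. Thus $J'$ sees a connected or empty part of each path, and condition 1 follows. Each term of $f$ is seen by $D\le2D-2$ bands, which gives condition 2.

We now realize the template for $D\ge3$. In a cubic cell of large constant side, choose disjoint full lines, one in each axis direction. Join line $i$ to line $i+1$, cyclically, by disjoint paths that otherwise avoid the lines. This is possible because curves in general position do not meet in dimension three or more. Let $A_i$ consist of line $i$ and the interior of its path to line $i+1$.

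Fit a cubic array of $(2m)^D$ cells in the grid, with $m=\Theta(N)$. A *bus* in direction $i$ is the union of the copies of $A_i$ along a straight row of cells in that direction. Buses are connected and pairwise disjoint. Two buses of consecutive directions that pass through a common cell are adjacent.

Band $j$ selects a cell coordinate on axis $j \bmod D$. It selects from the lower $m$ coordinates if $1\le j\le D$, and from the upper $m$ otherwise. Bit $z_j$ is carried by the bus in direction $j\bmod D$ whose other coordinates are selected by $\beta(z_j)$. Distinct elements of $\Omega$ give distinct buses. The buses of $z_j$ and $z_{j+1}$ share the cell selected by bands $j+1,\dots,j+D$.

Each placement therefore gives a simple cycle that runs through its $2D$ buses in order. Charge one for disagreement on each edge of this cycle, except on the edge from the last bus to the first, where agreement costs one. Labels beyond the first two are treated as label zero. The resulting energy has $E_{CYC}=1$, and the binary labelings that are constant on every bus satisfy (1).

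For $D=2$, use $2\times2$ cells, and let the odd rows and odd columns be the buses. A placement selects two of each, and they bound a rectangle. Use labels $(h,v)$, with the horizontal sides and corners reading $h$ and the vertical sides reading $v$. Put the same costs on the bits that are read. Again $E_{CYC}=1$, and the labelings of Section 4.2 satisfy (1).

In both cases Lemma 3.1 gives $R=\Omega(m^{2D-1})=\Omega(n^{2-1/D})$. ∎

For $D\ge3$ the hard energies are Ising models without fields, and Lemma 3.1 uses $c_\theta$ only for the hard energies. The lower bound therefore applies to every extended formulation of the cycle relaxation of Max-Cut on these grids. That relaxation has formulations of size $O(n^2)$ on graphs of bounded degree [8]. Since $D$ is arbitrary, no exponent below two can hold for all degree bounds.

## 6. Conclusion

A covering tree represents all tree decompositions in linear size. On the image grid with at least four labels, no fixed linear program does the same for cycles or hypertrees. Nested dissection is optimal for cycles, and the full Sherali–Adams relaxation is optimal for each fixed treewidth $w\ge2$, both up to constant factors. We have not determined the corresponding sizes on the planar grid with two or three labels, or the sizes of semidefinite relaxations.

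## References

[1] P. Aboulker, S. Fiorini, T. Huynh, M. Macchia, and J. Seif. Extension complexity of the correlation polytope. *Oper. Res. Lett.*, 2019. arXiv:1806.00541.

[2] A. Atserias, A. Bulatov, and V. Dalmau. On the power of k-consistency. In *ICALP*, 2007.

[3] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *J. ACM*, 2016. arXiv:1309.0563.

[4] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.

[5] A. George. Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.*, 1973.

[6] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 2018.

[7] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017. arXiv:1610.02704.

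[8] G. Lancia and P. Serafini. An effective compact formulation of the max cut problem on sparse graphs. *Electron. Notes Discrete Math.*, 2011.

[9] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

[10] M. Padberg. The Boolean quadric polytope: some characteristics, facets and relatives. *Math. Programming*, 1989.

[11] P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B*, 1993.

[12] D. Sontag, T. Meltzer, A. Globerson, T. Jaakkola, and Y. Weiss. Tightening LP relaxations for MAP using message passing. In *UAI*, 2008.

[13] G. S. Tseitin. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

[14] M. J. Wainwright, T. Jaakkola, and A. S. Willsky. MAP estimation via agreement on (hyper)trees: message-passing and linear programming. *IEEE Trans. Inform. Theory*, 2005.

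[15] M. J. Wainwright and M. I. Jordan. Treewidth-based conditions for exactness of the Sherali-Adams and Lasserre relaxations. Technical Report 671, UC Berkeley, 2004.

[16] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 1991.

[17] J. Yarkony, C. Fowlkes, and A. Ihler. Covering trees and lower-bounds on quadratic assignment. In *CVPR*, 2010.

[18] J. Yarkony, A. Ihler, and C. Fowlkes. Planar cycle covering graphs. In *UAI*, 2011. arXiv:1104.1204.

# SUPPLEMENT

## 1. Proof of Lemma 3.1

Expectations over $x$ are uniform. Write $\chi_T(x)=(-1)^{\sum_{\omega\in T}x_\omega}$ and $\hat q(T)=\mathbb E[q\chi_T]$. We begin with a standard form of Chang's lemma [4].

**Lemma A** *Let $q:\{0,1\}^\Omega\to[0,1]$ have mean $\rho>0$. Call $T\subseteq\Omega$ heavy if $1\le|T|\le|Z|$ and $|\hat q(T)|\ge\eta\rho$. The union of the heavy sets has at most $2|Z|\eta^{-2}\ln(1/\rho)$ elements.*

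**Proof** Choose heavy sets $T_1,\dots,T_s$, each containing an element outside the earlier ones, until they cover the union. Their characters are independent uniform signs. Put $Y=\sum_j\operatorname{sign}(\hat q(T_j))\chi_{T_j}$. Under the density $q/\rho$, the mean of $Y$ is at least $s\eta$. Jensen's inequality gives

$$e^{s\eta^2}\le\mathbb E\big[(q/\rho)e^{\eta Y}\big]\le\rho^{-1}(\cosh\eta)^s\le\rho^{-1}e^{s\eta^2/2}.$$

Hence $s\le2\eta^{-2}\ln(1/\rho)$. ∎

**Proof of Lemma 3.1** For $S\subseteq Z$, put $\beta(S)=\bigcup_{z\in S}\beta(z)$. Define a linear functional $\Lambda$ on functions of $\{0,1\}^Z$ as follows. If $|\beta(S)|<d$, let $\Lambda\chi_S$ be the mean of $\chi_S$ under $P_{\beta(S)}$. Otherwise let $\Lambda\chi_S=0$. By condition 1, $\Lambda$ agrees with expectation under $P_J$ on all functions of $Z_J$, whenever $|J|<d$. In particular it is nonnegative on nonnegative functions of $Z_J$. Also $\Lambda1=1$ and $|\Lambda\chi_S|\le1$, and condition 2 gives $\Lambda f=0$.

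Let $q_r(x)\ge0$ be the slack of the $r$th inequality at $y(X(x))$, and let $q_0=1$. Discard any $q_r$ that is identically zero, and scale the others to have maximum one. Let $\rho_r$ be the mean of $q_r$.

Consider a placement with $\delta_\alpha:=E_{LP}(\theta^\alpha)>0$. The affine function $c_{\theta^\alpha}-\delta_\alpha$ is nonnegative on $P$. By Farkas' lemma and (1), there are $\lambda_{\alpha r}\ge0$ with

$$f(x^\alpha)-\delta_\alpha=\sum_r\lambda_{\alpha r}q_r(x)\qquad\text{for all }x.\tag{3}$$

Put $F=\max f$. Evaluating (3) at a maximizer of $q_r$, and separately averaging (3) over $x$, gives

$$\lambda_{\alpha r}\le F,\qquad\sum_r\lambda_{\alpha r}\rho_r\le F.\tag{4}$$

Let $q_r^\alpha(u)=\mathbb E[q_r(x)\mid x^\alpha=u]$. Its Fourier coefficient at $S\subseteq Z$ is $\hat q_r(S^\alpha)$, where $S^\alpha=\{(z,\alpha|\beta(z)):z\in S\}$. Conditioning (3) on $x^\alpha$ and applying $\Lambda$ gives

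$$\delta_\alpha=-\sum_r\lambda_{\alpha r}\,\Lambda q_r^\alpha.\tag{5}$$

Fix $r$. For each element $(z,a)$ of a heavy set of $q_r$ and each band $\ell\in\beta(z)$, *mark* the pair $(\ell,a_\ell)$. By Lemma A, the number of marked pairs is at most

$$u_r=2L|Z|\eta^{-2}\ln(1/\rho_r).$$

Let $J_r(\alpha)$ be the set of bands $\ell$ for which $(\ell,\alpha_\ell)$ is marked. Any $d$ marked pairs with distinct bands all agree with a random $\alpha$ with probability $m^{-d}$. Since $\rho\ln^d(1/\rho)\le d!$ for $0<\rho\le1$, we get

$$\rho_r\Pr_\alpha\big[|J_r(\alpha)|\ge d\big]\le\frac{\rho_ru_r^d}{d!\,m^d}\le\left(\frac{2L|Z|}{\eta^2m}\right)^d.\tag{6}$$

Every Fourier coefficient of $q_r$ has absolute value at most $\rho_r$. So for every $\alpha$,

$$\Lambda q_r^\alpha\ge-2^{|Z|}\rho_r.$$

If $J=J_r(\alpha)$ has fewer than $d$ bands, we can do better. The Fourier terms of $q_r^\alpha$ with $S\subseteq Z_J$ sum to its conditional expectation given the bits in $Z_J$. This is a nonnegative function of $Z_J$, so $\Lambda$ is nonnegative on it. For every other $S$, the set $S^\alpha$ is not heavy, by the definition of $J$. Hence in this case

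$$\Lambda q_r^\alpha\ge-2^{|Z|}\eta\rho_r.$$

Substituting these two estimates in (5) and using (4), we find

$$\delta_\alpha\le2^{|Z|}F\Big(\eta+\sum_r\rho_r\mathbf 1_{[|J_r(\alpha)|\ge d]}\Big).$$

The right side is nonnegative, so it bounds $\max\{E_{LP}(\theta^\alpha),0\}$ for every placement. Averaging over $\alpha$ and applying (6) to the at most $R+1$ terms proves the lemma. ∎

## 2. Proof of Lemma 4.1

Draw $B$ in the plane so that its vertices have distinct first coordinates and distinct second coordinates. Replace each edge by a ribbon of $4d$ parallel arcs, divided into four consecutive groups of $d$. In a small disc around each vertex, erase the arcs and draw a plus sign with arms E, N, W and S. Going counterclockwise around the disc, assign the groups to arms as follows.

| | first cable | second cable | third cable, if present |
|---|---|---|---|
| hub | E E N N | N N W W | W W S S |
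| relay | E N N W | W S S E | |

Each sequence travels counterclockwise around the compass at most once. The arcs can therefore be continued inside the disc, without crossings, so that each meets its arm at a right angle from the counterclockwise side.

Write H for horizontal and V for vertical. The four groups of a cable use arms HHVV or VVHH at the hub. At the relay they use HVVH, in whichever order they are read. All four combinations occur, which will give (d).

Approximate the arcs by disjoint paths with horizontal and vertical pieces. Perturb them so that no piece is collinear with another piece or with an arm. These pieces are the inner segments.

Extend each arc inward along its arm. Separate the extensions on one arm into close parallel tracks, placing an arc farther to the clockwise side the farther out it joined the arm. This creates no crossing. Put all tracks on distinct lines, stop them at the boundary of a small square around the vertex, and erase the plus sign. The tracks are the end segments. Make the squares and the bundles of tracks thin enough that parallel strips through different squares are disjoint, and that no such strip contains an inner segment parallel to it.

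Inside each square, draw the station with the ends of the tracks as its leaves. The station is a tree of maximum degree three, and the cyclic order of its leaves agrees with that of the tracks. It can therefore be drawn with horizontal and vertical pieces and no crossings. Let it meet the tracks at right angles, with none of its pieces collinear with a segment.

Only finitely many horizontal and vertical lines now carry pieces of the drawing. Apply an increasing homeomorphism to each coordinate axis so that:

- lines carrying segments go to odd integers, and lines carrying station edges go to even integers;
- distinct parallel lines are at least two apart;
- each strip through a square, and each line of an inner segment, falls in a band of its own.

This is possible when the even number $M$ is large enough. Every corner, branch point and leaf is the intersection of two of these lines, so it becomes a pixel. The drawing is now a subgraph of the grid and satisfies (a)–(d). ∎
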